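\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The bilateral minimal time function in the plane]{The Bilateral Minimal Time Function in the Plane: Non-Lipschitz Points, Perimeter Bounds and SBV Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilateral minimal time function $T$ of an arbitrary Lipschitz differential inclusion in the plane with compact convex values. No controllability, smoothness or nondegeneracy is assumed. We prove that $T(\alpha,\cdot)$ is locally Lipschitz on its domain outside at most four trajectories issuing from $\alpha$, and that four is optimal. We also prove an explicit bound for the perimeter of every reachable set. It follows that the truncations of $T$ are special functions of bounded variation and depend Lipschitz continuously, in $L^1$, on the dynamics. In every dimension $n\ge 3$ these regularity properties fail, even for smooth single-input systems.
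\end{abstract}
\maketitle

\section{Introduction}
Consider the differential inclusion
\begin{equation}\label{DI}
\dot x(t)\in F(x(t))\qquad\text{for a.e. } t,
\end{equation}
where $F:\R^n\rightrightarrows\R^n$ is locally Lipschitz, has nonempty compact convex values, and grows at most linearly. The bilateral minimal time function assigns to $(\alpha,\beta)$ the least time $T(\alpha,\beta)\in[0,+\infty]$ in which a solution of (\ref{DI}) can travel from $\alpha$ to $\beta$. Freezing $\beta$ gives the classical minimal time function of a point target. The function $T$ is lower semicontinuous, but without controllability it may have jumps and take infinite values.

Clarke and Nour \cite{CN04} introduced $T$, and Nour \cite{N06} studied its continuity, Lipschitz continuity and proximal subgradients. L.~V.~Nguyen \cite{LN17} computed its Fr\'echet and singular subdifferentials under the above assumptions alone. He suggested applying such formulas to the \emph{non-Lipschitz set}
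$$\Sigma=\{(\alpha,\beta): T(\alpha,\beta)<+\infty,\ T \text{ is not finite and Lipschitz near }(\alpha,\beta)\}.$$
This leads to three basic questions. How large is $\Sigma$? Do the sub-level sets of $T(\alpha,\cdot)$ have finite perimeter? Is $T$ a special function of bounded variation (SBV)?

The answers known to us require much more structure. Colombo, K.~T.~Nguyen and L.~V.~Nguyen \cite{CNN} proved that the non-Lipschitz set is rectifiable, and that the minimal time function is SBV, in two cases. The first is that of normal linear systems. The second is that of smooth planar systems $\dot x=f(x)+G(x)u$ near an equilibrium at which the linearization is normal and $DG$ vanishes; for a single input the non-Lipschitz set then consists of at most two trajectories. Cannarsa, Marigonda and K.~T.~Nguyen \cite{CMN} obtained SBV regularity, under conditions on the target, when the maximized Hamiltonian $H(x,p)$ is semiconvex in $x$ and $\nabla_pH$ exists and is Lipschitz in $x$. Optimal syntheses have been constructed for planar single-input systems that are analytic \cite{Su} or generic \cite{BP}. Perimeter bounds are known for smooth nondegenerate symmetric systems \cite{CC}, and for isotropic fronts with a strictly positive Lipschitz speed \cite{BCLM}. They rest on an interior ball or cone property, which a general reachable set does not have.

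In this paper we answer the three questions in the generality of \cite{LN17}. The answer depends on the dimension. For $n=2$ we prove the following.
\begin{itemize}
\item For each $\alpha$, the points $\beta\neq\alpha$ with $(\alpha,\beta)\in\Sigma$ lie on at most four optimal trajectories. Two are enough unless $F(\alpha)$ is a segment with $0$ in its relative interior (Theorem \ref{four}). The whole set $\Sigma\subset\R^4$ is countably $3$-rectifiable (Theorem \ref{rect}).
\item Let $F$, which may here depend on time, be $L$-Lipschitz in $x$ with values of perimeter at most $W$. The set $A(t)$ attainable from a compact connected set $K$ satisfies
$$\mathrm{Per}(A(t))\le\cM(A(t))\le e^{c_0Lt}\,(\cM(K)+Wt),$$
where $\cM$ is the outer Minkowski content and $c_0$ is an absolute constant (Theorem \ref{per}).
\item Every truncation $\min\{T,r\}$ belongs to $SBV_{\rm loc}(\R^4)$ (Theorem \ref{sbv}). A perturbation of $F$ of size $\varepsilon$ changes it by $O(\varepsilon)$ in $L^1_{\rm loc}$ (Theorem \ref{stab}).
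\end{itemize}
For each $n\ge3$, in contrast, there is a $C^\infty$ single-input system for which $\Sigma$ has interior points, sub-level sets have infinite perimeter, and $T$ is not BV (Theorem \ref{ex}).

The link between non-Lipschitz points and optimal trajectories with vanishing Hamiltonian is known from \cite{CNN,CMN,ACS}. In our setting it follows from the subdifferential formula of \cite{LN17}. The difficulty is to count these trajectories, since there is no Hamiltonian flow and the velocity may vanish or reverse. We exclude reversals by constructing a shortcut, and then exclude branching.

The perimeter bound extends the inequality of Sz.-Nagy \cite{SN} for planar parallel sets, which is the case where $F$ is a fixed disc; see \cite{FM} for a fixed convex body. Dependence on $x$ calls for a new tool, a theorem of turning tangents with a Lipschitz weight (Lemma \ref{turn}). Its error term involves only the length of the curve, and not its total curvature.

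Section 2 collects the results we quote. Section 3 treats the non-Lipschitz set and Section 4 the perimeter bound. Section 5 contains the SBV theorem, the stability estimate and the counterexample.

\section{Preliminaries}
\subsection{Notation and basic facts}
We write $\|\cdot\|$ for the Euclidean norm, $\bar B$ for the closed unit ball, $|E|$ for Lebesgue measure, $\cH^k$ for Hausdorff measure, $\mathrm{Per}$ for De Giorgi's perimeter and $d_A$ for the distance from a set $A$. In the plane, $J$ is the rotation by $\pi/2$ and $e_\vartheta=(\cos\vartheta,\sin\vartheta)$.

Let $f:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. We use two facts about its Fr\'echet subdifferential $\widehat\partial f$, from \cite[Proposition 8.5 and Theorem 9.13]{RW}.
\begin{itemize}
\item[(N1)] If $\zeta\in\widehat\partial f(x)$, there is a $C^1$ function $\varphi\le f$ near $x$ with $\varphi(x)=f(x)$ and $\nabla\varphi(x)=\zeta$.
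\item[(N2)] If $f$ is not finite and Lipschitz near $x$, there are $x_k\to x$ and $\zeta_k\in\widehat\partial f(x_k)$ with $f(x_k)\to f(x)$ and $\|\zeta_k\|\to\infty$.
\end{itemize}

A BV function is SBV if its derivative has no Cantor part. This holds whenever the function is locally Lipschitz outside a closed set of finite $\cH^{n-1}$ measure \cite[Proposition 4.2]{AFP}. We also use slicing \cite[Section 3.11]{AFP}: an integrable function on a cube is SBV if and only if, in each coordinate direction, almost all of its one-dimensional restrictions are SBV and their total variations are integrable. Finally, BV functions are approximately differentiable almost everywhere \cite[Theorem 3.83]{AFP}.

\subsection{The bilateral minimal time function}
Our assumptions are those of \cite{LN17}.
\begin{itemize}
\item[(F1)] The values of $F$ are nonempty, compact and convex.
\item[(F2)] $F$ is locally Lipschitz for the Hausdorff distance.
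\item[(F3)] There is $c>0$ with $F(x)\subset c(1+\|x\|)\bar B$ for all $x$.
\end{itemize}
A \emph{trajectory} is an absolutely continuous solution of (\ref{DI}). The function $T$ is lower semicontinuous, satisfies the triangle inequality, and is attained when finite \cite{N06}. An optimal trajectory satisfies $T(x(s),x(t))=t-s$ for $s\le t$, so it is injective. Replacing $F$ by $-F$ exchanges the two variables of $T$. We put
$$T_r=\min\{T,r\},\qquad \cR_\alpha(t)=\{\beta:T(\alpha,\beta)\le t\},\qquad \Sigma_\alpha=\{\beta:(\alpha,\beta)\in\Sigma\},$$
and $H(x,p)=\max_{v\in F(x)}\langle p,v\rangle$.

Explicit constants will be given under the global assumption
\begin{itemize}
\item[(F4)] $F(x)\subset M\bar B$ and $F(x)\subset F(y)+L\|x-y\|\bar B$ for all $x,y$.
\end{itemize}
\emph{We assume (F4) in all proofs.} This is no restriction. Given a bounded open set $E$ and $r>0$, the trajectories of duration at most $r$ that meet $E$ stay in a fixed closed ball. Composing $F$ with the projection onto a larger ball gives a multifunction that satisfies (F4) and has the same $T_r$ on $(E\times\R^n)\cup(\R^n\times E)$.

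The following properties are standard; see \cite[Chapter 2]{AC} for the first two.
\begin{itemize}
\item[(P1)] A uniform limit of trajectories is a trajectory, and the velocities converge weakly$^*$ in $L^\infty$. The set attainable at a given time from a compact connected set is compact and connected. This also holds if $F$ depends continuously on time.
\item[(P2)] Given a Lipschitz arc $x$ on an interval $I$, a time $s\in I$ and a point $z$, there is a trajectory $y$ on $I$ with $y(s)=z$ and $\|\dot y-\dot x\|=\dist(\dot x,F(y))$ a.e. If $x$ is a trajectory, Gronwall's lemma then gives
$$\|y(t)-x(t)-(z-x(s))\|\le(e^{L|t-s|}-1)\|z-x(s)\|,\qquad t\in I.$$
\item[(P3)] The multifunction $F_0(x)=\{\lambda v:0\le\lambda\le1,\ v\in F(x)\}$ satisfies (F1) and (F4). Its attainable set from $\alpha$ at time $t$ is $\cR_\alpha(t)$. To see this, write $\dot y=\lambda v$ with $\lambda,v$ measurable and use $\int\lambda$ as the new time.
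\end{itemize}

The next result is part of \cite[Theorem 3.3]{LN17}, written in terms of $H$.
\begin{Theorem}\label{sub}
If $0<T(\alpha,\beta)<+\infty$ and $(\zeta,\theta)\in\widehat\partial T(\alpha,\beta)$, then $H(\alpha,-\zeta)=H(\beta,\theta)=1$.
\end{Theorem}
We also need the maximum principle for autonomous inclusions with free endpoints; see \cite[Chapter 3]{Cl} and \cite[Chapters 7 and 8]{Vi}.
\begin{Theorem}\label{mp}
Let $\varphi$ be of class $C^1$. Suppose that a trajectory $x$ maximizes $\varphi(y(0),y(r))$ among the trajectories $y$ on $[0,r]$ uniformly close to $x$. Then there are an absolutely continuous arc $p$ and a constant $\lambda$ such that $(-p(0),p(r))=\nabla\varphi(x(0),x(r))$ and
$$\|\dot p\|\le L\|p\|,\qquad\langle p,\dot x\rangle=H(x,p)=\lambda\quad\text{a.e. on }[0,r].$$
\end{Theorem}

\section{The non-Lipschitz set of the bilateral minimal time function}
An \emph{abnormal pair} from $\alpha$ to $\beta\ne\alpha$ consists of an optimal trajectory $x:[0,r]\to\R^n$ from $\alpha$ to $\beta$ and a Lipschitz arc $\nu$ of unit vectors such that
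$$H(x(t),\nu(t))=0\ \text{ for all }t,\qquad \langle\nu(t),\dot x(t)\rangle=0\ \text{ for a.e. }t.$$

\begin{Proposition}\label{abn}
If $(\alpha,\beta)\in\Sigma$ and $\alpha\ne\beta$, there is an abnormal pair $(x,\nu)$ from $\alpha$ to $\beta$. Under (F4), $\nu$ can be taken $L$-Lipschitz.
\end{Proposition}
\begin{proof}
By (N2) there are $(\alpha_k,\beta_k)\to(\alpha,\beta)$ with $r_k:=T(\alpha_k,\beta_k)\to r:=T(\alpha,\beta)>0$, and subgradients $(\zeta_k,\theta_k)\in\widehat\partial T(\alpha_k,\beta_k)$ whose norms tend to infinity. Let $\varphi_k$ be given by (N1), and let $x_k$ be optimal from $\alpha_k$ to $\beta_k$. For trajectories $y$ close to $x_k$,
$$\varphi_k(y(0),y(r_k))\le T(y(0),y(r_k))\le r_k=\varphi_k(\alpha_k,\beta_k).$$
Theorem \ref{mp} gives an arc $p_k$ with $p_k(0)=-\zeta_k$ and $p_k(r_k)=\theta_k$. By Theorem \ref{sub}, the constant $\lambda$ equals $1$.

Since $\|\dot p_k\|\le L\|p_k\|$, we have $\min_t\|p_k(t)\|\to\infty$, and $\nu_k=p_k/\|p_k\|$ is $L$-Lipschitz. Moreover,
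$$\langle\nu_k,\dot x_k\rangle=H(x_k,\nu_k)=1/\|p_k\|\to0\quad\text{uniformly}.$$
Extend $x_k$ and $\nu_k$ as constants after time $r_k$. A subsequence converges uniformly to some $(x,\nu)$. By (P1), $x$ is a trajectory from $\alpha$ to $\beta$ on $[0,r]$, hence optimal, and $\langle\nu,\dot x\rangle=H(x,\nu)=0$.
\end{proof}

For the rest of this section $n=2$. Orthonormal coordinates are \emph{adapted} to an abnormal pair on an interval $I$ if, for $t\in I$, the vector $\nu(t)$ is a positive multiple of $(m(t),-1)$ with $|m(t)|\le1$. Then $m$ is Lipschitz, $\dot x_2=m\dot x_1$ a.e., and $F(x(t))$ lies in the half-plane $v_2\ge m(t)v_1$. By (F4),
\begin{equation}\label{key}
v_2-m(t)v_1\ge-2L\|y-x(t)\|\qquad\text{for all } t\in I,\ y\in\R^2,\ v\in F(y).
\end{equation}

The velocity of an abnormal pair is parallel to $J\nu$. The main step is to show that it never reverses.

\begin{Proposition}\label{norev}
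For every abnormal pair $(x,\nu)$ in the plane there is a sign $\epsilon\in\{-1,1\}$ such that $\tau:=\epsilon J\nu$ satisfies $\dot x=\|\dot x\|\tau$ a.e.
\end{Proposition}
\begin{proof}
Let $I\subset[0,r]$ be a compact interval so short that $e^{L|I|}\le3/2$ and that there are adapted coordinates with $|m|\le1/2$. Note that $2L|I|<1$. It suffices to show that $x_1$ is injective on $I$. Indeed, $x_1$ is then monotone, which gives a sign on $I$. The signs of overlapping intervals agree because $x$ is not constant on any interval.

Suppose that $x_1$ is not injective on $I$. Call $(s,t)$ a \emph{loop} if $s<t$ are in $I$ and $x_1(s)=x_1(t)$. Its \emph{gap} is $\Delta=x_2(t)-x_2(s)$, which is nonzero since $x$ is injective.

\textbf{Step 1.} \emph{If a compact interval $I'\subset I$ contains a loop, it contains one with positive gap.}

Choose a loop $(s,t)$ in $I'$ for which $\omega=|\Delta|$ is maximal. By the area formula,
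$$\Delta=\int_s^tm\dot x_1=\int_\R\ \sum_{\sigma\in[s,t],\ x_1(\sigma)=\xi}m(\sigma)\operatorname{sign}\dot x_1(\sigma)\,d\xi .$$
For a.e.\ $\xi$ the sum is finite, and at each time occurring in it $x$ is differentiable with $\dot x_1\ne0$, $\dot x\in F(x)$ and $\dot x_2=m\dot x_1$. Since $x_1(s)=x_1(t)$, these times can be grouped into pairs $\sigma,\sigma'$ with $\dot x_1(\sigma)>0>\dot x_1(\sigma')$. By maximality, $\|x(\sigma)-x(\sigma')\|\le\omega$. Applying (\ref{key}) at time $\sigma'$ with $y=x(\sigma)$ and $v=\dot x(\sigma)$, we get
$$m(\sigma)-m(\sigma')\ge-2L\omega/\dot x_1(\sigma).$$
A second use of the area formula gives $\Delta\ge-2L|I|\omega>-\omega$. Hence $\Delta=\omega>0$.

\textbf{Step 2.} \emph{For some $t\in I$, the set $F(x(t))$ is not contained in the line $v_2=m(t)v_1$.}

Otherwise, in addition to (\ref{key}), we would have $v_2-m(t)v_1\le2L\|y-x(t)\|$. The computation of Step 1, for the same loop, would then give $\Delta\le2L|I|\omega<\omega$, a contradiction.

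\textbf{Step 3.} \emph{An upward displacement can be produced at linear cost.}

Since there is a loop, $x_1$ has a local extremum at an interior point $t_*$ of $I$. The times in Step 2 form a relatively open set. Among them we can therefore choose an interior point $t_0\ne t_*$ of $I$ at which $e:=\dot x(t_0)$ exists, is nonzero, belongs to $F(x(t_0))$ and is orthogonal to $\nu(t_0)$. Fix $v\in F(x(t_0))$ with $v_2>m(t_0)v_1$.

Let $D=(0,1)+\frac12\bar B$. Every $w\in D$ has $w_2>m(t_0)w_1$, so its $v$-coordinate in the basis $(v,e)$ is positive. Choosing first $K$ and then $N$ large, we place the compact set $(D+Ke)/N$ in the interior of the triangle with vertices $0,v,e$. This triangle lies in $F_0(x(t_0))$. Since $F_0$ is continuous with convex values, a fixed neighborhood of $(D+Ke)/N$ lies in $F_0(y)$ for all $y$ near $x(t_0)$.

As $\delta\downarrow0$, both vectors
$$x(t_0)+\delta w-x(t_0-K\delta)\qquad\text{and}\qquad x(t_0+K\delta)-(x(t_0)-\delta w)$$
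equal $\delta(w+Ke+o(1))$, uniformly for $w\in D$. The corresponding segments, run at constant speed in time $N\delta$, are thus trajectories of $F_0$. By (P3), for all small $\delta>0$ and all $w\in D$,
\begin{equation}\label{cost}
T\big(x(t_0-K\delta),\,x(t_0)+\delta w\big)\le N\delta,\qquad T\big(x(t_0)-\delta w,\,x(t_0+K\delta)\big)\le N\delta .
\end{equation}

\textbf{Step 4.} \emph{The shortcut.}

Every neighborhood of $t_*$ contains a loop. By Step 1 there are loops $(s_k,t_k)$ with $s_k,t_k\to t_*$ and with gaps
\begin{equation}\label{quad}
0<\Delta_k=\int_{s_k}^{t_k}(m-m(s_k))\,\dot x_1=O\big((t_k-s_k)^2\big).
\end{equation}
Suppose that $t_0<t_*$. By (P2), for large $k$ there is a trajectory $y$ on $[t_0,s_k]$ with
$$y(s_k)=x(t_k)=x(s_k)+\Delta_k(0,1),\qquad y(t_0)\in x(t_0)+\Delta_kD.$$
The optimality of $x$ and the first inequality in (\ref{cost}) give
$$t_k-t_0\le T\big(x(t_0-K\Delta_k),x(t_k)\big)\le N\Delta_k+s_k-t_0 .$$
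If instead $t_0>t_*$, take $y$ on $[t_k,t_0]$ with $y(t_k)=x(s_k)$ and $y(t_0)\in x(t_0)-\Delta_kD$. Then
$$t_0-s_k\le T\big(x(s_k),x(t_0+K\Delta_k)\big)\le t_0-t_k+N\Delta_k .$$
In both cases $t_k-s_k\le N\Delta_k$, which contradicts (\ref{quad}).
\end{proof}

We call $\tau$ the \emph{tangent} and $\epsilon$ the \emph{sign} of the pair. In any coordinates adapted on $I$, the function $x_1$ is now strictly monotone. Hence $x(I)$ is the graph of a $C^1$ function $X$ with $X'(x_1(t))=m(t)$. The next lemma shows that two such graphs cannot branch.

\begin{Lemma}\label{comp}
Let the same coordinates be adapted to two abnormal pairs on intervals $I$ and $I'$, and suppose that both tangents have positive first component. Then the corresponding functions $X,Y$ satisfy
$$|X(\xi)-Y(\xi)|\le e^{2L(|I|+|I'|)}\,|X(\xi')-Y(\xi')|$$
for all $\xi,\xi'$ in their common domain.
\end{Lemma}
\begin{proof}
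For a.e.\ $\xi$, the two trajectories cross the abscissa $\xi$ with velocities $a(\xi)(1,X'(\xi))$ and $b(\xi)(1,Y'(\xi))$, where $a,b>0$. By the area formula, $\int d\xi/a\le|I|$ and $\int d\xi/b\le|I'|$. Apply (\ref{key}) for each pair to the velocity of the other. This gives
$$a\,(X'-Y')\ge-2L|X-Y|,\qquad b\,(Y'-X')\ge-2L|X-Y|.$$
Thus $|X'-Y'|\le2L(1/a+1/b)|X-Y|$ a.e., and Gronwall's lemma applies.
\end{proof}

\begin{Theorem}\label{four}
Let $n=2$ and assume (F1)--(F3). For every $\alpha$ there are at most four trajectories $\gamma_i:I_i\to\R^2$, defined on intervals starting at $0$ and tracing $C^1$ curves, such that $T(\alpha,\gamma_i(t))=t$ on $I_i$ and
$$\Sigma_\alpha\subset\{\alpha\}\cup\bigcup_i\gamma_i(I_i).$$
Two trajectories suffice unless $F(\alpha)$ is a segment with $0$ in its relative interior. In particular, each level set of $T(\alpha,\cdot)$ contains at most four points of $\Sigma_\alpha$, and under (F4)
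$$\cH^1(\Sigma_\alpha\cap\cR_\alpha(r))\le4Mr .$$
\end{Theorem}
\begin{proof}
Define the \emph{type} of an abnormal pair starting at $\alpha$ to be $(\tau(0),\epsilon)$.

We first show that the trajectories $x,y$ of two pairs of the same type agree as long as both are defined. Let $t_1$ be the largest time such that $x=y$ on $[0,t_1]$, and suppose that both continue beyond $t_1$. Their tangents agree at $t_1$. For $t_1=0$ this is assumed, and for $t_1>0$ they agree on a dense subset of $[0,t_1]$. Since the signs are equal, the normals also agree at $t_1$. By Lemma \ref{comp}, the two trajectories trace the same graph just after $t_1$. But $x(t)=y(t')$ implies $t=T(\alpha,x(t))=t'$. So $x=y$ a little beyond $t_1$, a contradiction.

Thus the trajectories of a given type are restrictions of a single trajectory $\gamma_i$. By Proposition \ref{abn}, it remains to count the types.

Let $C$ be the closed cone generated by $F(\alpha)$. For every abnormal pair starting at $\alpha$,
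$$\|\dot x\|\dist(\tau,C)=\dist(\dot x,C)\le L\|x-\alpha\|\quad\text{a.e.}$$
If $\tau(0)\notin C$, Gronwall's lemma would make $x$ constant near $0$. Hence $\tau(0)\in C$. Since $H(\alpha,\nu(0))=0$ and $\nu=-\epsilon J\tau$, we also have
\begin{equation}\label{side}
\epsilon\langle J\tau(0),v\rangle\ge0\qquad\text{for all }v\in C.
\end{equation}
If $(u,\epsilon)$ and $(u',\epsilon)$ are types, it follows that $\epsilon\langle Ju,u'\rangle\ge0$ and $\epsilon\langle Ju',u\rangle\ge0$. As $J$ is antisymmetric, $u'=\pm u$. So there are at most two types of each sign.

If there are two types $(\pm u,\epsilon)$, then $\pm u\in C$ and (\ref{side}) force $C=\R u$. In that case $F(\alpha)$ is a segment with $0$ in its relative interior.
\end{proof}

\begin{Remark}
Both numbers are optimal. For $F\equiv\{1\}\times[-1,1]$, the set $\Sigma_0$ consists of two rays. Next let
$$F(x)=[x_1-1,x_1+1]\times[-\rho(x_1),\rho(x_1)],\qquad\rho(s)=\max\{|s|-2,0\}.$$
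The set reachable from $0$ is given by $|x_2|\le\int_2^{\max\{|x_1|,2\}}\frac{s-2}{s-1}\,ds$, and its boundary lies in $\Sigma_0$. At boundary points with $|x_1|>2$ we have $T(0,x)=\log(3(|x_1|-1))$. Every level above $\log3$ therefore contains four points of $\Sigma_0$.
\end{Remark}

Lemma \ref{comp} also controls how the exceptional curves move with $\alpha$.

\begin{Theorem}\label{rect}
Let $n=2$ and assume (F1)--(F3). Then $\Sigma$ is contained in countably many Lipschitz hypersurfaces of $\R^4$. In particular, $T$ is differentiable at almost every point where it is finite.
\end{Theorem}
\begin{proof}
The diagonal lies in a hyperplane, so consider $P=(\alpha,\beta)\in\Sigma$ with $r=T(P)>0$. Fix five pairwise nonparallel unit vectors, independent of $P$. By the previous proof, one of them, say $w$, is not parallel to the final tangent of any abnormal pair from $\alpha$ to $\beta$. We claim that for some integer $j\geq1$,
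\begin{equation}\label{cone}
\dist\big(P'-P,\R(0,w)\big)\ge\|P'-P\|/j
\end{equation}
for all $P'\in\Sigma$ with $\|P'-P\|+|T(P')-T(P)|<1/j$.

If not, there are $P_k=(\alpha_k,\beta_k)\in\Sigma$ with $0<\delta_k:=\|P_k-P\|\to0$ and
$$T(P_k)\to r,\qquad \alpha_k-\alpha=o(\delta_k),\qquad(\beta_k-\beta)/\delta_k\to\pm w.$$
Take abnormal pairs $(x_k,\nu_k)$ from $\alpha_k$ to $\beta_k$ with $L$-Lipschitz normals. As in Proposition \ref{abn}, a subsequence of constant sign $\epsilon$ converges uniformly to an abnormal pair $(x,\nu)$ from $\alpha$ to $\beta$. The inequality $\epsilon\langle J\nu_k,\dot x_k\rangle\ge0$ passes to the limit, so the tangents converge as well.

Choose $0=t_0<\dots<t_N=r$ and $\eta>0$ such that $\tau$ turns by less than $\pi/8$ on each interval $[t_i-\eta,t_{i+1}+\eta]$. Here and below, intervals are intersected with the domain of the trajectory concerned. On the $i$-th interval use coordinates with $\tau(t_i)=(1,0)$ and $\nu(t_i)=(0,-1)$. For large $k$, Lemma \ref{comp} applies there to the graphs $X,X_k$ traced by $x,x_k$.

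If two $1$-Lipschitz graphs over overlapping intervals contain points at distance $d$, their vertical distance is at most $2d$ at some common abscissa. Suppose that $x_k(t_{i,k})-x(t_i)=o(\delta_k)$ for some times $t_{i,k}\to t_i$. This holds for $i=0$. Lemma \ref{comp} then gives $X_k-X=o(\delta_k)$ uniformly on the $i$-th common domain. If $i+1<N$, evaluation at the abscissa of $x(t_{i+1})$ gives the same hypothesis for $i+1$.

By induction, $X_k-X=o(\delta_k)$ on the last common domain. Let $b,b_k$ be the abscissae of $\beta,\beta_k$. Since the tangents converge uniformly,
$$X_k(b_k)-X(b)=X'(b)(b_k-b)+o(\delta_k).$$
So $w$ is parallel to $\tau(r)$. This contradiction proves the claim.

The points $P$ with given $w$ and $j$ split into countably many sets, on each of which $P$ and $T(P)$ vary by less than $1/(2j)$. By (\ref{cone}), each such set lies in a Lipschitz graph over $(0,w)^\perp$. The last assertion follows from Rademacher's theorem.
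\end{proof}

\section{Perimeter bounds for reachable sets}
In this section $n=2$. Let $\Gamma$ be an oriented Jordan curve made of finitely many segments or circular arcs, without cusps. Let $e_\vartheta$ be its unit normal pointing to the right. We run along $\Gamma$, and at each corner we keep $x$ fixed while $\vartheta$ turns through the exterior angle, taken in $(-\pi,\pi)$. This defines a closed path $(x,\vartheta)$ in $\R^2\times(\R/2\pi\mathbb Z)$, and $\oint_\Gamma$ denotes integration along it.

For a counterclockwise curve, $\oint_\Gamma d\vartheta=2\pi$. We need a weighted form of this identity. The proof sums defects in the triangle inequality, a device familiar from the traveling salesman theorem of Jones \cite{Jo}.

\begin{Lemma}\label{turn}
Let $\Gamma$ be as above and oriented counterclockwise, and let $g:\R^2\to\R$ be $1$-Lipschitz. For every $x_0\in\Gamma$,
$$\Big|\oint_\Gamma g(x)\,d\vartheta-2\pi g(x_0)\Big|\le400\,\cH^1(\Gamma).$$
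\end{Lemma}
\begin{proof}
Put $\Lambda(x,y)=\big(\|x-y\|^2+|g(x)-g(y)|^2\big)^{1/2}$.

\textbf{Step 1.} For a nondegenerate triangle with base $[a,b]$, apex $c$ and base angles $\hat a,\hat b$, let
$$S=\hat a\,(g(c)-g(a))+\hat b\,(g(c)-g(b)).$$
We claim that
\begin{equation}\label{tri}
|S|\le256\,\big(\Lambda(a,c)+\Lambda(c,b)-\Lambda(a,b)\big).
\end{equation}
Write $c-a=l_1v_1$ and $b-c=l_2v_2$ with $l_i>0$ and unit vectors $v_i$. Write also $g(c)-g(a)=l_1m_1$ and $g(b)-g(c)=l_2m_2$, so that $|m_i|\le1$. The angle between $v_1$ and $v_2$ is $\phi=\hat a+\hat b$. By symmetry we may assume $l_1\le l_2$, so that $\hat b\le\hat a$.

Since $l_1\sin\hat a=l_2\sin\hat b$ and $t/\sin t$ increases on $(0,\pi)$,
$$0\le\hat al_1-\hat bl_2\le l_1(\hat a-\sin\hat a)\le l_1\phi^2 .$$
Now $S=\hat al_1(m_1-m_2)+m_2(\hat al_1-\hat bl_2)$ and $\phi\le\frac\pi2\|v_1-v_2\|$. Therefore
$$|S|\le l_1\big(\phi|m_1-m_2|+\phi^2\big)\le4l_1\|(v_1,m_1)-(v_2,m_2)\|^2 .$$
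Let $u_i\in\R^3$ be the unit vector in the direction of $(v_i,m_i)$. Its horizontal part has length at least $1/\sqrt2$, and dividing $u_i$ by this length gives $(v_i,m_i)$. Hence $\|(v_1,m_1)-(v_2,m_2)\|\le4\|u_1-u_2\|$, and so $|S|\le64\,l_1\|u_1-u_2\|^2$.

On the other hand, $\Lambda_1=\Lambda(a,c)$ and $\Lambda_2=\Lambda(c,b)$ are both at least $l_1$, and $\Lambda(a,b)=\|\Lambda_1u_1+\Lambda_2u_2\|$. Thus
$$\Lambda_1+\Lambda_2-\Lambda(a,b)\ge l_1(2-\|u_1+u_2\|)\ge\tfrac14\,l_1\|u_1-u_2\|^2 .$$
This proves (\ref{tri}).

\textbf{Step 2.} Let $\Gamma$ be a simple polygon. Triangulate it by diagonals, and root the dual tree at an edge $[a_0,b_0]$ of $\Gamma$. Take as the base of each triangle the side facing the root. Every vertex other than $a_0,b_0$ is then the apex of exactly one triangle. The exterior angle at a vertex is $\pi$ minus the sum of the triangle angles there. It follows that
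$$\oint_\Gamma g\,d\vartheta=\pi g(a_0)+\pi g(b_0)+\sum_{\text{triangles}}S .$$
Each diagonal is the base of one triangle and a non-base side of another. So the diagonals cancel when we sum the right-hand sides of (\ref{tri}), and $\sum|S|\le256\sqrt2\,\cH^1(\Gamma)$. Also $|g(a_0)+g(b_0)-2g(x_0)|\le\cH^1(\Gamma)$. Since $256\sqrt2+\pi<400$, the lemma holds for polygons.

For a general $\Gamma$, inscribe polygons whose vertices include $x_0$ and all corners. They are simple once the mesh is small, and both sides of the inequality converge as the mesh tends to zero.
\end{proof}

By Cauchy's formula, $\int_0^{2\pi}H(x,e_\vartheta)\,d\vartheta$ is the perimeter of the convex set $F(x)$, a segment being counted twice. Let $W$ be an upper bound for these numbers. Under (F4) one may always take $W=2\pi M$.

The next proposition bounds the growth of the $H$-weighted length of the parallel curves of a connected set. For $H(x,p)=\|p\|$ it is the inequality of Sz.-Nagy \cite{SN}, and we follow the classical reduction to finite unions of discs.

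\begin{Proposition}\label{static}
Assume (F1) and (F4). Let $A\subset\R^2$ be nonempty, compact and connected, and let $d=d_A$. For every nonnegative $\psi\in C^1_c((0,\infty))$,
\begin{equation}\label{st}
-\int_{\{d>0\}}\psi'(d)\,H(x,\nabla d)\,dx\le408L\int_{\{d>0\}}\psi(d)\,dx+W\int_0^\infty\psi .
\end{equation}
\end{Proposition}
\begin{proof}
Mollifying $H$ in $x$ preserves its sublinearity in $p$ and the bounds $L$ and $W$. So we may assume that $\nabla_xH$ exists and is continuous.

Let $0<\eta<\min\operatorname{supp}\psi$, and let $Z\subset A$ be a finite set with $A\subset Z+\eta\bar B$. As $\eta\to0$ along a sequence, $d_Z\to d$ uniformly. Also $\nabla d_Z\to\nabla d$ a.e.\ outside $A$, because almost every point has a unique nearest point in $A$. It is therefore enough to prove (\ref{st}) for $d_Z$.

For $\rho>\eta$ the set $U_\rho=Z+\rho\bar B$ is connected. Let $\Theta_z(\rho)$ be the set of angles $\vartheta$ with $d_Z(z+\rho e_\vartheta)=\rho$. Put $\ell(\rho)=\cH^1(\{d_Z=\rho\})$ and
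$$Q(\rho)=\int_{\{d_Z=\rho\}}H(x,\nabla d_Z)\,d\cH^1=\sum_{z\in Z}\int_{\Theta_z(\rho)}H(z+\rho e_\vartheta,e_\vartheta)\,\rho\,d\vartheta .$$
The function $Q$ is continuous, by dominated convergence. Apart from finitely many values of $\rho$, no two of the circles are tangent and no three have a common point. Near every other value, $Q$ is of class $C^1$, and $\{d_Z=\rho\}$ is the boundary of $U_\rho$ and consists of disjoint Jordan curves $\Gamma$. Orient them with $U_\rho$ on the left. Since $U_\rho$ is connected, exactly one is counterclockwise.

We compute $Q'(\rho)$. Differentiating the integrand gives $\int H\,d\vartheta$ over the arcs, plus a term that is at most $L\ell(\rho)$. The remaining terms come from the endpoints of the arcs.

At a corner $x$, the circles centered at $z$ and $z'$ meet with normals $\nu_1,\nu_2$. These form an angle $2\omega\in(0,\pi)$, where $\sin\omega=\|z-z'\|/(2\rho)$. Each of the two arcs loses angle at the rate $-\omega'(\rho)=\tan\omega/\rho$. The corner thus contributes
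$$-\tan\omega\,\big(H(x,\nu_1)+H(x,\nu_2)\big).$$
The unit vectors between $\nu_1$ and $\nu_2$ are $(\sin(2\omega-s)\,\nu_1+\sin s\,\nu_2)/\sin2\omega$ for $0\le s\le2\omega$. By sublinearity, the integral of $H(x,\cdot)$ over them is at most $\tan\omega\,(H(x,\nu_1)+H(x,\nu_2))$. Since $\vartheta$ decreases by $2\omega$ at the corner, we obtain
\begin{equation}\label{Qp}
Q'(\rho)\le L\ell(\rho)+\sum_\Gamma\oint_\Gamma H(x,e_\vartheta)\,d\vartheta .
\end{equation}

Now write $H(x,e_\vartheta)=g(x)+\partial_\vartheta G(x,\vartheta)$, where
$$g(x)=\frac1{2\pi}\int_0^{2\pi}H(x,e_s)\,ds,\qquad G(x,\vartheta)=\int_0^\vartheta\big(H(x,e_s)-g(x)\big)\,ds .$$
The function $G$ is $C^1$ and $2\pi$-periodic in $\vartheta$, and $\|\nabla_xG\|\le2\pi L$. From $\oint_\Gamma dG=0$ we get
$$\oint_\Gamma\partial_\vartheta G\,d\vartheta\le2\pi L\,\cH^1(\Gamma).$$
The function $g$ is $L$-Lipschitz and $0\le2\pi g\le W$. By Lemma \ref{turn}, $\oint_\Gamma g\,d\vartheta$ is at most $W+400L\,\cH^1(\Gamma)$ for the counterclockwise curve, and at most $400L\,\cH^1(\Gamma)$ for each clockwise curve.

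Hence (\ref{Qp}) gives $Q'\le408L\,\ell+W$ outside a finite set. As $Q$ is continuous, this inequality also holds in the sense of distributions. Testing it with $\psi$ and using the coarea formula, we obtain (\ref{st}).
\end{proof}

Let $\ell_A(\rho)=\cH^1(\{d_A=\rho\})$. For $F\equiv\bar B$ we have $L=0$ and $W=2\pi$, and (\ref{st}) says that $\ell_A(\rho)-2\pi\rho$ agrees a.e.\ with a nonincreasing function. The limit of that function at $0$ is the \emph{outer Minkowski content}
$$\cM(A)=\lim_{\sigma\downarrow0}\frac{|\{0<d_A\le\sigma\}|}{\sigma}\in[0,+\infty].$$
For compact connected $A$ we therefore have
\begin{equation}\label{tube}
|\{0<d_A\le\sigma\}|\le\cM(A)\,\sigma+\pi\sigma^2\quad(\sigma>0),\qquad\mathrm{Per}(A)\le\cM(A).
\end{equation}
The second inequality follows by approximating the indicator of $A$ with $\max\{1-d_A/\sigma,0\}$.

\begin{Theorem}\label{per}
Let $F:[0,\infty)\times\R^2\rightrightarrows\R^2$ be continuous. Suppose that each $F(t,\cdot)$ satisfies (F1) and (F4) with the same constants, and has values of perimeter at most $W$. Let $K$ be nonempty, compact and connected. Then the set $A(t)$ attainable at time $t$ from $K$ by solutions of $\dot x\in F(t,x)$ satisfies
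$$\mathrm{Per}(A(t))\le\cM(A(t))\le e^{c_0Lt}\big(\cM(K)+Wt\big)\qquad\text{for all }t\ge0,$$
with $c_0=411$.
\end{Theorem}
\begin{proof}
By (P1), $A(t)$ is compact and connected. The function $d(t,x)=d_{A(t)}(x)$ is Lipschitz. Consider a point of differentiability with $t>0$ and $d>0$. Let $y\in A(t)$ be the nearest point to $x$, so that $\nabla d=(x-y)/d$.

For each $v\in F(t,y)$ there is a solution $z$ with $z(t)=y$ and right derivative $v$. It is obtained by projecting $v$ onto $F(s,z)$ and applying Peano's theorem. Since $d(t+s,x)\le\|x-z(t+s)\|$, we get $\partial_td\le-H(t,y,\nabla d)$.

There is also a solution $z$ from $K$ with $z(t)=y$. For it,
$$d(t-s,x)\le\|x-z(t-s)\|\le d(t,x)+sH(t,y,\nabla d)+o(s)\qquad(s\downarrow0).$$
Hence $\partial_td=-H(t,y,\nabla d)$. As $\|x-y\|=d$, this gives
\begin{equation}\label{HJ}
|\partial_td+H(t,x,\nabla d)|\le Ld\qquad\text{a.e. on }\{d>0\}.
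\end{equation}
On $\{d=0\}$ we have $\partial_td=0$ a.e.

Let $\Psi(s)=s/(1+s)^4$, so that $s|\Psi'(s)|\le3\Psi(s)$ and $\int_0^\infty\Psi=1/6$. For $\sigma>0$ put $\psi(s)=\Psi(s/\sigma)$. Inequality (\ref{st}) remains valid for this $\psi$. Indeed, multiply $\psi$ by cutoffs $\chi_k\in C_c^1((0,\infty))$ with values in $[0,1]$, equal to $1$ on $[1/k,k]$, and with $s|\chi_k'(s)|$ uniformly bounded. Then $|(\psi\chi_k)'(s)|\le C_\sigma(1+s)^{-4}$, and dominated convergence applies.

The function $E_\sigma(t)=\int_{\R^2}\psi(d(t,x))\,dx$ is finite and locally Lipschitz. By (\ref{HJ}) and (\ref{st}), for a.e.\ $t$,
\begin{align*}
E_\sigma'(t)&\le-\int_{\{d>0\}}\psi'(d)H(t,x,\nabla d)\,dx+L\int_{\{d>0\}}d\,|\psi'(d)|\,dx\\
&\le411L\,E_\sigma(t)+W\sigma/6 .
\end{align*}
Thus $E_\sigma(t)\le e^{c_0Lt}(E_\sigma(0)+W\sigma t/6)$. By the coarea formula,
$$\frac{E_\sigma(t)}\sigma=\int_0^\infty\Psi(s)\,\ell_{A(t)}(\sigma s)\,ds .$$
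Since $\ell_{A(t)}(\rho)-2\pi\rho$ is essentially nonincreasing and $s\Psi(s)$ is integrable, this tends to $\cM(A(t))/6$ as $\sigma\downarrow0$, by monotone convergence. Together with (\ref{tube}), this proves the theorem.
\end{proof}

If $F$ is constant and $K$ is convex, then $A(t)=K+tF$. The bound for $\cM(A(t))$ is then an equality, with $L=0$ and $W$ the perimeter of $F$.

\section{SBV regularity of the bilateral minimal time function}
We return to autonomous inclusions. For $n=2$, Theorem \ref{per} applied to $F_0$ and $K=\{\alpha\}$ gives, under (F4),
\begin{equation}\label{level}
\mathrm{Per}(\cR_\alpha(t))\le\cM(\cR_\alpha(t))\le2\pi Mt\,e^{c_0Lt}\qquad\text{for all }\alpha\text{ and all }t\geq0 .
\end{equation}

\begin{Theorem}\label{sbv}
Let $n=2$, assume (F1)--(F3), and let $r>0$. Then $T_r\in SBV_{\rm loc}(\R^4)$. For all $\alpha$ and $\beta$, the functions $T_r(\alpha,\cdot)$ and $T_r(\cdot,\beta)$ belong to $SBV_{\rm loc}(\R^2)$. Under (F4), their total variations on $\R^2$ are at most $\pi Mr^2e^{c_0Lr}$.

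In particular, $T$ is of class $W^{1,1}_{\rm loc}$ on every open set where it is finite and continuous.
\end{Theorem}
\begin{proof}
We have
\begin{equation}\label{cake}
r-T_r(\alpha,\cdot)=\int_0^r\mathbf 1_{\cR_\alpha(t)}\,dt .
\end{equation}
So (\ref{level}) gives the bound for the total variation of $T_r(\alpha,\cdot)$.

By lower semicontinuity, $T_r(\alpha,\cdot)$ is locally constant outside $\cR_\alpha(r)$. It is therefore locally Lipschitz outside the closed set $\Sigma_\alpha\cap\cR_\alpha(r)$. This set has finite length by Theorem \ref{four}, so $T_r(\alpha,\cdot)$ is SBV. The same argument for $-F$ applies to $T_r(\cdot,\beta)$.

Slicing these functions, we find that in each of the four coordinate directions almost every restriction of $T_r$ to a line is SBV, with locally integrable total variation. Hence $T_r\in SBV_{\rm loc}(\R^4)$. A continuous SBV function has no jump part, which gives the last statement.
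\end{proof}

Since $T$ may be discontinuous, it need not be uniformly stable under perturbations of $F$. In the plane it is stable in $L^1$, at a linear rate.

\begin{Theorem}\label{stab}
Let $n=2$, and let $F$ and $\widetilde F$ satisfy (F1) and (F4). Suppose that the Hausdorff distance between $F(x)$ and $\widetilde F(x)$ is at most $\varepsilon$ for all $x$. Then their bilateral minimal time functions satisfy
$$\int_{\R^2}|T_r(\alpha,\beta)-\widetilde T_r(\alpha,\beta)|\,d\beta\le9Mr^3e^{(c_0+1)Lr}\,\varepsilon\qquad\text{for all }\alpha\text{ and }r>0 .$$
\end{Theorem}
\begin{proof}
We may assume $\varepsilon\le2M$. By (P2), (P3) and Gronwall's lemma, each of the sets $\cR_\alpha(t)$ and $\widetilde\cR_\alpha(t)$ lies within distance $\sigma=\varepsilon te^{Lt}$ of the other. By (\ref{tube}) and (\ref{level}), their symmetric difference has area at most
$$2\big(2\pi Mte^{c_0Lt}\sigma+\pi\sigma^2\big)\le8\pi M\varepsilon t^2e^{(c_0+1)Lt}.$$
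Integrate over $[0,r]$ and use (\ref{cake}).
\end{proof}

We finally show that the restriction to the plane is necessary in Theorems \ref{four}, \ref{rect}, \ref{per} and \ref{sbv}. The control in the example chooses binary digits one after another. This mechanism is borrowed from Kupka's counterexample to the Morse--Sard theorem in infinite dimensions \cite{Ku}.

\begin{Theorem}\label{ex}
For every $n\ge3$ there are bounded $C^\infty$ vector fields $f_0,f_1$ on $\R^n$, with bounded derivatives, and a nonempty open set $\Omega\subset\R^n\times\R^n$ with the following property. For $F(x)=\{f_0(x)+uf_1(x):|u|\le1\}$, the function $T$ is locally bounded on $\Omega$, and at no point $(\alpha,\beta)\in\Omega$ is $T$ or $T(\alpha,\cdot)$ approximately differentiable.

Consequently $\Omega\subset\Sigma$, and $T$ is not BV on any nonempty open subset of $\Omega$. Moreover, for $(\alpha,\beta)\in\Omega$, the set $\cR_\alpha(r)$ has infinite perimeter for all large $r$.
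\end{Theorem}
\begin{proof}
\textbf{Step 1.} \emph{The system for $n=3$.}

Use coordinates $(z,y,w)$. Put $\lambda=2/3$ and $\eta_k=2^{-\sqrt k}$ for $k\ge0$. Fix a nonnegative $b\in C_c^\infty((0,1))$ with integral $1$. For $k\ge1$, let $a_k$ and $b_k$ be the affine rescalings of $b$, with integral $1$, to the first and second halves of $[1-\frac1k,1-\frac1{k+1}]$.

Choose smooth functions $\chi:\R\to[0,1]$ and $q:\R\to[0,\infty)$, locally constant outside $[0,1]$, such that
\begin{itemize}
\item $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$;
\item $q(0)=0$, $q(1)=1$, $q\ge3$ on $[1/3,2/3]$, and $q\ge1$ on $[2/3,\infty)$.
\end{itemize}
Define
\begin{gather*}
a(z)=b(z-1)+\sum_{k\ge1}2\eta_{k-1}a_k(z),\\
\phi(z,y)=\sum_{k\ge1}2^{-k}b_k(z)\chi(y/\eta_k),\qquad\psi(z,y)=\sum_{k\ge1}\lambda^kb_k(z)q(y/\eta_k).
\end{gather*}
The derivatives of order $N$ of the $k$-th terms are $O(\eta_{k-1}k^{2N+2})$ in the first series and $O(\lambda^kk^{2N+2}\eta_k^{-N})$ in the other two. These bounds are summable, so $a,\phi,\psi$ are bounded and smooth with bounded derivatives. Set
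$$f_0=\frac{(1,0,\phi)}{1+\psi},\qquad f_1=\frac{(0,a,0)}{1+\psi}.$$
Along a trajectory we can use $z$ as the parameter, and then
$$dy/dz=u\,a,\qquad dw/dz=\phi,\qquad dt/dz=1+\psi .$$

\textbf{Step 2.} \emph{Computation of $T$.}

Let $\Omega$ be the set of pairs $\alpha=(z,y,w)$, $\beta=(z',y',w')$ with
$$z<0,\qquad z'>2,\qquad|y|<1,\qquad |y'|<1,\qquad0<w'-w<1 .$$
On a trajectory from $\alpha$ to $\beta$, the second coordinate has a constant value $\eta_ks_k$ over the support of $b_k$. Therefore
$$w'-w=\sum_k2^{-k}\chi(s_k),\qquad\text{travel time}=z'-z+\sum_k\lambda^kq(s_k).$$
Every sequence $s_k\in\{0,1\}$ can be realized, for any $y,y'\in(-1,1)$. Indeed, the second coordinate can move by up to $2\eta_{k-1}$ before the $k$-th stage. It equals $0$ when the first coordinate reaches $1$, and it can then move to $y'$.

Other sequences do no better. We have $q\ge\chi$ wherever $\chi\in\{0,1\}$. If $k$ is the first index with $0<\chi(s_k)<1$, then
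$$\lambda^kq(s_k)\ge3\lambda^k=\sum_{j\ge k}\lambda^j .$$
So replacing the tail $\sum_{j\ge k}2^{-j}\chi(s_j)$ by a binary expansion with indices $j\geq k$ does not increase the time. On $\Omega$ we thus have
\begin{equation}\label{formula}
T(\alpha,\beta)=z'-z+V(w'-w),
\end{equation}
where
$$V(\omega)=\min\Big\{\sum_k\lambda^ks_k:\ s_k\in\{0,1\},\ \sum_k2^{-k}s_k=\omega\Big\}\in[0,2].$$

\textbf{Step 3.} \emph{Irregularity.}

Suppose that $T$ or $T(\alpha,\cdot)$ is approximately differentiable at a point of $\Omega$, and let $\omega=w'-w$. Let $I_k$ be a dyadic interval of length $2^{1-k}$ containing $\omega$. By (\ref{formula}) and Fubini's theorem, there are constants $V_0$ and $C$ such that, for large $k$, we have $|V-V_0|\le C2^{-k}$ on more than half of $I_k$.

Changing the $k$-th binary digit is a measure preserving involution of $I_k$, defined almost everywhere, and it changes $V$ by $\pm\lambda^k$. Hence $\lambda^k\le2C2^{-k}$ for all large $k$, which is false.

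In particular, $V$ is not BV. For $r>4-z$, the part of $\cR_\alpha(r)$ in the section of $\Omega$ at $\alpha$ is the subgraph $\{2<z'\le r+z-V(w'-w)\}$. It therefore has infinite perimeter.

\textbf{Step 4.} \emph{The case $n>3$.}

Add coordinates $\xi_j$, $1\le j\le n-3$, governed by $d\xi_j/dz=u\,b(z-1-j)$. Each of them is steered during its own interval of $z$, on which the control has no other effect. In the definition of $\Omega$, require in addition $z'>n-1$ and $|\xi_j'-\xi_j|<1$. Then (\ref{formula}) still holds, and Step 3 applies with $r>n+1-z$.
\end{proof}

\begin{Remark}
Theorem \ref{per} also applies to general targets in the plane. Let $K$ be a finite union of compact connected sets of finite outer Minkowski content, and assume (F1)--(F3). Applying the theorem to $-F_0$ and to each of these sets shows that all sub-level sets of the minimal time function with target $K$ have finite perimeter, locally uniformly in the level. Its truncations are therefore BV, with no controllability condition on the boundary of $K$.
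\end{Remark}

\end{document}
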